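# The Exact Asymptotic Minimax Regret of Decoupled Linear Bandits against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in which the learner exploits one action and explores another in every round. The action sets are arbitrary compact sets, the observations are bounded and noisy, and the horizon $T$ is known. We prove that the minimax pseudo-regret against adaptive adversaries is $(1+o(1))\,\omega\sqrt T$, where $\omega$ is a Gaussian width computed under an adaptively chosen experimental design. We then relate $\omega$ to geometry. When the exploration set is the best ellipsoid of a given volume, $\omega$ is determined within absolute constants by the volume of the convex hull of the exploitation set. For arbitrary sets in dimension $d$, adapting the exploration improves the leading constant by a factor of at most $O(\sqrt{\ln d})$. The improvement obtained by Rouyer and Seldin (2020) for multi-armed bandits is thus of the largest possible order. The optimal constant is also compatible with time-independent regret when the best action is unique and has a positive gap.

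**Keywords:** Decoupled Exploration and Exploitation, Linear Bandits, Minimax Regret, Experimental Design

## 1. Introduction

In a bandit problem one action determines both what the learner pays and what it learns. Avner et al. (2012) separated these roles. Their learner pays for one of $K$ arms without seeing its loss, and inspects another for free. They proved adversarial regret bounds of $O(\sqrt{KT\ln K})$ and $\Omega(\sqrt{KT})$. Rouyer and Seldin (2020) removed the logarithm by combining Tsallis entropy with an exploration distribution that is re-optimized in every round. Their algorithm also has time-independent stochastic regret. Jin et al. (2023) sharpened the stochastic bound, and Kim et al. (2026) gave a faster algorithm.

Decoupling turns exploration into a problem of experimental design. This raises a question that the $K$-armed rates leave unanswered: what quantity should the explorer minimize, and how does it determine the regret? We answer it for linear losses and arbitrary action sets.

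For adversarial linear bandits there are general upper bounds (Bubeck et al., 2012) and nearly tight rates for particular sets (Bubeck et al., 2018; Blanchard et al., 2026). General theories of partial feedback leave factors that grow with the horizon or the number of actions (Lattimore, 2022; Foster et al., 2022). Exact leading constants are mostly known under full information (Cover, 1965; Drenska and Kohn, 2020). The closest complexity measure to ours is the Gaussian width of a *fixed* design. It was used in stochastic pure exploration by Katz-Samuels et al. (2020), and Maiti et al. (2026) showed that it governs non-adaptive identification. We know of no earlier formula for the minimax regret, even within constant factors, that covers every pair of action sets.

Our contributions are as follows.

- We define the adaptive Gaussian width $\omega$ and prove that the minimax pseudo-regret is $(1+o(1))\,\omega\sqrt T$. The relative error depends only on $d$ and $T$, and polynomially so.
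- We prove a volume law without logarithmic factors. Let $\mathcal K$ be the convex hull of the exploitation set, assumed full-dimensional. For the best exploration ellipsoid with the volume of the unit ball, $\omega=\Theta(d^{3/2}|\mathcal K|^{1/d})$.
- We show that $\omega$ is within a factor $O(\sqrt{\ln d})$ of the width of the best fixed design. Multi-armed bandits attain this factor.
- We show that one algorithm attains the optimal leading constant and has time-independent regret when a unique best action has a positive gap.

The lower bounds use noisy observations and an adversary who sees the past. Rouyer and Seldin consider oblivious adversaries, to which only our upper bounds transfer. We make no claim of computational efficiency.

Section 2 defines the game, and Section 3 introduces the width and the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions.

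## 2. Problem Setting and Notation

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be compact. The exploration set $\mathcal X$ spans $\mathbb R^d$, and the exploitation set $\mathcal Z$ has at least two points. In round $t$ the adversary, knowing all previous actions and observations, picks
$$\theta_t\in\Theta:=\{\theta:|\langle x,\theta\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
Simultaneously the learner picks $A_t\in\mathcal Z$ and $B_t\in\mathcal X$. It suffers $\langle A_t,\theta_t\rangle$ and observes only a sign $Y_t\in\{-1,1\}$ with conditional mean $\langle B_t,\theta_t\rangle$.

Allowing the adversary arbitrary observations in $[-1,1]$ with this mean gives the same minimax value, since the learner can round them randomly to signs. Up to rescaling of the losses, the $K$-armed problem is $\mathcal X=\mathcal Z=\{e_1,\dots,e_K\}$.

The pseudo-regret and its minimax value are
$$\mathcal R_T=\max_{z\in\mathcal Z}\mathbb E\sum_{t=1}^T\langle A_t-z,\theta_t\rangle,\qquad \mathcal R_T^*=\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathcal R_T .$$
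Since $0\in\Theta$, the value $\mathcal R^*_T$ is nonnegative and nondecreasing in $T$.

We write $\mathcal K=\operatorname{conv}\mathcal Z$ and $h(v)=\max_{z\in\mathcal Z}\langle z,v\rangle$. The symbol $|\cdot|$ denotes Euclidean norm or volume, $\mathbb B$ is the unit ball, and $G,G_1,G_2,\dots$ are independent standard Gaussian vectors. The letter $C$ denotes absolute constants that may change from line to line.

A *design* is a matrix $\Sigma=\mathbb E_{x\sim\lambda}[xx^\top]$, where $\lambda$ is a distribution on $\mathcal X$. The designs form a compact convex set $\mathcal S$, and $\mathcal S_+$ denotes the invertible ones.

The game is unchanged by translating $\mathcal Z$, or by applying one invertible linear map to both sets. By the theorem of Kiefer and Wolfowitz (1960), we can therefore choose *standard coordinates*, in which
$$I\in\mathcal S,\qquad |x|^2\le d\ \text{ for all }x\in\mathcal X,\qquad 0\in\mathcal Z .$$
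In these coordinates $|\theta|\le1$ on $\Theta$, and we let $D$ be the diameter of $\mathcal Z$.

## 3. Adaptive Gaussian Width and the Algorithm

If $B_t$ is drawn from a distribution with design $\Sigma$, then $Y_t\Sigma^{-1}B_t$ is an unbiased estimate of $\theta_t$ with second moment $\Sigma^{-1}$. We replace the estimation noise by Gaussian noise and let the explorer control it.

An *$n$-stage rule* chooses $\Sigma_j$ as a measurable function of $G_1,\dots,G_{j-1}$, with values in some compact subset of $\mathcal S_+$. Define
$$\omega_n=\inf_{\text{rules}}\ \mathbb E\,h\Big(\frac1{\sqrt n}\sum_{j=1}^n\Sigma_j^{-1/2}G_j\Big),\qquad \omega=\omega(\mathcal X,\mathcal Z)=\inf_n\omega_n .\tag{1}$$
We call $\omega$ the *adaptive Gaussian width*. Its definition involves neither an adversary nor an exploitation strategy. The number $\omega_1$ is the width of the best fixed design.

For a linear map $P$ defined on $\mathbb R^d$ and a convex Lipschitz function $u$ on its target space, let
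$$\mathcal T_su(g)=\inf_{\Sigma\in\mathcal S_+}\mathbb E\,u\big(g+\sqrt s\,P\Sigma^{-1/2}G\big).$$
Unless stated otherwise, $P$ is the identity. We repeatedly use the fact that $\mathbb E\,u(g+\xi)$ is nondecreasing in the covariance of a centered Gaussian $\xi$ when $u$ is convex.

An infimum of convex functions need not be convex, but this one is. Write $\Sigma_1\#\Sigma_2=\Sigma_1^{1/2}(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})^{1/2}\Sigma_1^{1/2}$ for the matrix geometric mean.

**Lemma 1** *For $\Sigma_1,\Sigma_2\succ0$ there are jointly Gaussian $\xi_i\sim N(0,\Sigma_i^{-1})$ with*
$$\operatorname{Cov}\Big(\frac{\xi_1+\xi_2}2\Big)\succeq(\Sigma_1\#\Sigma_2)^{-1}\succeq\Big(\frac{\Sigma_1+\Sigma_2}2\Big)^{-1}.$$
*Consequently, for every $P$, the operator $\mathcal T_s$ maps convex Lipschitz functions to convex Lipschitz functions.*

**Lemma 2** *For all $n,k\ge1$ and $s>0$,*
$$\mathcal T_s^nh(0)=\sqrt{sn}\,\omega_n,\qquad \omega_{nk}\le\omega_n,\qquad D\le\sqrt{2\pi d}\,\omega .$$

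Both lemmas are proved in Appendix A. The first identity in Lemma 2 also shows that $\omega_n$ does not depend on the coordinates. The algorithm is stated in standard coordinates.

> **Algorithm 1**
>
> **Input:** number of batches $n$, batch length $m$, and $\delta\in(0,1]$.
>
> **Initialize:** $L=0$ and $u_j=\mathcal T^j_{(1+\delta)m}h$ for $0\le j\le n$.
>
> **For** $j=n-1,\dots,0$:
>
> 1. Choose $\Sigma$ attaining the infimum that defines $u_{j+1}(L)$ within an additive $D$. Let $\lambda$ have design $\tilde\Sigma=(\Sigma+\delta I)/(1+\delta)$.
> 2. Put $\Psi_i(\cdot)=\mathbb E\,u_j(\cdot+\sqrt i\,\tilde\Sigma^{-1/2}G)$.
> 3. For $i=m-1,\dots,0$, play one round. Draw $A_t$ with mean $\nabla\Psi_i(L)$, or arbitrarily if $i=0$. Draw $B_t\sim\lambda$, observe $Y_t$, and set $L\leftarrow L-Y_t\tilde\Sigma^{-1}B_t$.

The inequality $u(L+v)\le u(L)+h(v)$ holds for $u=h$ and survives expectations and infima. Hence $\nabla\Psi_i\in\mathcal K$, and step 3 is feasible.

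To second order, step 1 minimizes $\operatorname{tr}(\Sigma^{-1}\nabla^2u_j)$. For $K$ arms this means exploring each arm in proportion to the square root of the corresponding diagonal entry of the Hessian. This is the principle behind Lemma 2 of Rouyer and Seldin (2020).

## 4. Main Results

The first theorem determines the minimax regret, including its leading constant.

**Theorem 3** *For every pair $\mathcal X,\mathcal Z$ as in Section 2, the minimax pseudo-regret against adaptive adversaries satisfies*
$$\lim_{T\to\infty}\frac{\mathcal R^*_T}{\sqrt T}=\lim_{n\to\infty}\omega_n=\omega .$$
*More precisely, there is an absolute constant $C$ such that for all $T\ge(Cd)^{36}$,*
$$\Big|\frac{\mathcal R_T^*}{\omega\sqrt T}-1\Big|\le C\,d\,T^{-1/36}.$$
*The upper bound is attained by Algorithm 1.*

The proof is in Section 5.1. We have not optimized the exponent. When $\mathcal X=\mathcal Z$, the lower bound also applies to ordinary noisy linear bandits, whose learners are the special case $A_t=B_t$.

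The next theorem evaluates $\omega$ within constants. A *unit ellipsoid* is a centered ellipsoid with the same volume as $\mathbb B$.

**Theorem 4** *Suppose that $\mathcal K$ has nonempty interior, and put $V=d^{3/2}|\mathcal K|^{1/d}$.*

1. *If $\mathcal X$ is contained in a unit ellipsoid, then $\omega(\mathcal X,\mathcal Z)\ge V/9$.*
2. *There is a unit ellipsoid $\mathcal E$ with $\omega(\mathcal E,\mathcal Z)\le CV$.*
3. *If the orthogonal maps preserving $\mathcal K$ have no nontrivial common invariant subspace, then one can take $\mathcal E=\mathbb B$.*

The proof is in Section 5.2. For example, with $\mathcal X=\mathbb B$ and $\mathcal Z$ the unit $\ell_p$ ball, $\omega=\Theta(d^{3/2-1/p})$ uniformly over $p\in[1,\infty]$. A fixed design is governed by the mean width of the action set, whereas adaptive exploration in a suitable ellipsoid is governed by its volume. The third theorem bounds the gain from adaptation for arbitrary sets.

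**Theorem 5** *For every pair $\mathcal X,\mathcal Z$,*
$$\frac{\omega_1}{65\sqrt{\ln(d+1)}}\le\omega\le\omega_1 .$$

The proof is in Section 5.3. By Lemma 7 below, a fixed exploration distribution achieves regret $(1+o(1))\,\omega_1\sqrt T$, so it loses at most a factor $O(\sqrt{\ln(d+1)})$.

This order is attained for $K$ arms. Every distribution gives more than half of the arms probability at most $2/K$, so $\omega_1=\Omega(\sqrt{K\ln K})$. On the other hand, $\omega=O(\sqrt K)$ by Theorem 3 and the guarantee of Tsallis-INF against adaptive adversaries (Zimmert and Seldin, 2021).

Theorems 4 and 5 together also imply that every convex body has a volume-preserving linear image whose mean width is $O(\sqrt{\ln (d+1)})$ times its volume radius. For this reverse Urysohn inequality and related estimates, obtained by other methods, see Paouris and Pathak (2026) and Bizeul (2026).

Finally, time-independent regret on easy data costs nothing in the leading constant.

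**Corollary 6** *There is an algorithm, given $T$, with $\mathcal R_T\le(1+o(1))\,\omega\sqrt T$ against every adversary and with the following property. If there are $z^*\in\mathcal Z$ and $\Delta>0$ such that $\langle z-z^*,\theta_t\rangle\ge\Delta$ for all $t$ and all $z\in\mathcal Z\setminus\{z^*\}$, then $\mathcal R_T$ is bounded by a function of $d,D,\Delta$ alone.*

The proof is in Appendix C. For finite $\mathcal Z$, the condition covers stochastic and stochastically constrained environments with a unique best action. We do not claim optimal dependence on $\Delta$ or $d$.

## 5. Proofs of the Theorems

### 5.1. Proof of Theorem 3

We work in standard coordinates and compare the regret with $\omega_n$ from both sides. In both lemmas $T=nm$ and $\delta\in(0,1]$.

**Lemma 7** *Algorithm 1 satisfies $\mathcal R_T\le\sqrt{(1+\delta)T}\,\omega_n+CDd^{3/2}n\ln(em)/\delta$.*

**Lemma 8** *We have $\mathcal R_T^*\ge\sqrt{T/(1+\delta)}\,\omega_n-CDd^{3/2}\sqrt T\,n^{-1/6}/\delta$.*

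**Proof of Theorem 3** Let $n\ge d^{12}$, $m\ge n^2$, and $\delta=\varepsilon_n:=dn^{-1/12}$. Then $\ln(em)\sqrt{n/m}\le Cn^{-1/6}$. Since $D\le\sqrt{2\pi d}\,\omega_n$, the two lemmas give
$$\big|\mathcal R^*_T/\sqrt T-\omega_n\big|\le C\varepsilon_n\omega_n\tag{2}$$
for $T=nm$. Monotonicity in $T$ extends (2) to every $T\ge n^3$.

As $\omega_n\le\omega_1$, the sequence $\mathcal R_T^*/\sqrt T$ is Cauchy. Its limit $\ell$ satisfies $|\ell-\omega_n|\le C\varepsilon_n\omega_n$, so $\omega_n\to\ell$. Letting $k\to\infty$ in $\omega_{nk}\le\omega_n$ shows that $\ell=\omega$. Taking $n=\lfloor T^{1/3}\rfloor$ gives the rate. ∎

**Proof of Lemma 7** The argument uses a smoothed potential, as in Abernethy et al. (2014). Fix a batch and put $\hat\theta_t=Y_t\tilde\Sigma^{-1}B_t$. This estimate has conditional mean $\theta_t$ and second moment $\tilde\Sigma^{-1}$.

In the variable $\tilde\Sigma^{1/2}L$, the function $u_j$ is $D\sqrt{2/\delta}$-Lipschitz. For $i\ge1$, the third derivative of $\Psi_i$ in this variable therefore has norm at most $CD/(i\sqrt\delta)$. The increments $\tilde\Sigma^{1/2}\hat\theta_t$ and $G$ both have second moment $I$ and third absolute moment at most $Cd^{3/2}/\sqrt\delta$.

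Expand $\mathbb E\Psi_i(L-\hat\theta_t)$ and $\Psi_{i+1}(L)=\mathbb E\Psi_i(L+\tilde\Sigma^{-1/2}G)$ around $L$. Their quadratic terms agree, and $A_t$ has mean $\nabla\Psi_i(L)$. Conditionally on the past, we obtain
$$\mathbb E\big[\langle A_t,\theta_t\rangle+\Psi_i(L-\hat\theta_t)\big]\le\Psi_{i+1}(L)+\frac{CDd^{3/2}}{\delta(i+1)} .$$
This also holds for $i=0$, because $\Psi_0\le\Psi_1$, $|\langle A_t,\theta_t\rangle|\le D$, and $|\hat\theta_t|\le2\sqrt d/\delta$.

At the start of the batch, $\tilde\Sigma^{-1}\preceq(1+\delta)\Sigma^{-1}$ and convexity give $\Psi_m(L)\le u_{j+1}(L)+D$. Summing over all rounds,
$$\mathbb E\Big[\sum_t\langle A_t,\theta_t\rangle+h\Big(-\sum_t\hat\theta_t\Big)\Big]\le u_n(0)+CDd^{3/2}n\ln(em)/\delta .$$
The left side is at least $\mathcal R_T$, and $u_n(0)=\sqrt{(1+\delta)T}\,\omega_n$ by Lemma 2. ∎

For the lower bound we run an arbitrary learner on pure noise and record, for each comparator, the regret that an adversary could still inflict. We then evaluate the value function of (1) on this vector and show that the result is almost a submartingale. Since the vector need not be linear in the comparator, we need Lemma 1 with a nontrivial $P$. The device of smoothing a discrete value function is borrowed from Krylov (1999).

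Fix a finite $\mathcal Z_0\subset\mathcal Z$ and define $P:\mathbb R^d\to\mathbb R^{\mathcal Z_0}$ by $(Pv)(z)=\langle z,v\rangle$. Call $f:\mathbb R^{\mathcal Z_0}\to\mathbb R$ *admissible* if it is convex, coordinatewise nondecreasing, and satisfies $f(g+c\mathbf 1)=f(g)+c$. Its subgradients are then probability vectors.

For $\sigma>0$, let $N$ have density $\kappa=e^\psi$, where $\psi(y)=\text{const}-\sqrt{1+|y|^2/\sigma^2}$. Then
$$|\nabla\psi|\le1/\sigma,\qquad\|\nabla^2\psi\|\le1/\sigma^2,\qquad\|\nabla^2\kappa\|\le2\kappa/\sigma^2,\qquad\mathbb E|N|\le(d+1)\sigma .\tag{3}$$
The last bound follows from $\mathbb E\langle N,-\nabla\psi(N)\rangle=d$.

Write $\bar f(g)=\mathbb Ef(g+PN)$. For fixed admissible $f$ and fixed $g$, let $p(y)$ be a measurable subgradient of $f$ at $g+Py$, and put $x(y)=\sum_zp_z(y)z$. Note that $|x(y)|\le D$. The function $L\mapsto\bar f(g+PL)$ has gradient $\int x(y)\kappa(y-L)\,dy$. Its third derivative is thus bounded by $2D/\sigma^2$, and its Hessian at zero is
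$$H=-\int x(y)\nabla\kappa(y)^\top dy\succeq0 .\tag{4}$$

**Lemma 9** *For every $q\in\mathbb R^{\mathcal Z_0}$ and every $v\in\mathbb R^d$ with $|v|\le\sigma/4$,*
$$\begin{aligned}\bar f(g+q)\ge{}&\int\big[f(g+Py)+\langle p(y),q\rangle\big]\big(1-\langle v,\nabla\psi(y)\rangle\big)\kappa(y)\,dy\\&-\langle\mathbb Ex(N),v\rangle-\tfrac12v^\top Hv-CD|v|^3/\sigma^2 .\end{aligned}$$

The proof is in Appendix A. The error does not depend on $q$, which is what allows us to handle arbitrary learners.

**Proof of Lemma 8** Fix a learner whose pseudo-regret is at most $R$ against every adversary. Run it with all $\theta_t=0$, so that the $Y_t$ are fair signs. Let $\mathbb E_{t-1}$ denote conditional expectation given the actions and observations before round $t$. Put $a_t=\mathbb E_{t-1}A_t$ and $\Sigma_t=\mathbb E_{t-1}B_tB_t^\top$.

*The remaining regret.* For $z\in\mathcal Z_0$, define functions of the history by $r_T(z)=0$ and
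$$r_{t-1}(z)=\max_{\theta\in\Theta}\Big\{\langle a_t-z,\theta\rangle+\mathbb E_{t-1}\big[(1+Y_t\langle B_t,\theta\rangle)\,r_t(z)\big]\Big\}.\tag{5}$$
The factor $1+Y_t\langle B_t,\theta\rangle$ is the likelihood ratio of the round when the adversary plays $\theta$. The maximizers in (5) therefore define an adaptive adversary with expected regret $r_0(z)$ against $z$. Hence $r_0(z)\le R$ for every $z$.

*The potential.* Let $u_0(g)=\max_zg(z)$ and $u_{j+1}=\mathcal T_{m/(1+\delta)}u_j$, using the map $P$ above. Interpolate by
$$f_{jm+i}=(1-i/m)\,u_j+(i/m)\,u_{j+1},\qquad0\le i\le m .$$
By Lemma 1 all these functions are admissible. Taking $\Sigma=I$ gives $0\le u_{j+1}-u_j\le D\sqrt{md}$. Set
$$b=\sqrt d/\delta,\qquad\sigma=4b\,(T\sqrt m)^{1/3}=4b\sqrt T\,n^{-1/6}.$$
We track $\bar f_{T-t}(-r_t)$.

*One round.* Fix $t$ and the history before it. Put
$$k=T-t,\qquad g=-r_{t-1},\qquad \Gamma=(\Sigma_t+\delta I)^{-1}.$$
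Apply Lemma 9 to $f=f_k$ with $q=r_{t-1}-r_t$ and $v=-Y_t\Gamma B_t$. We have $|v|\le b\le\sigma/4$ and
$$1-\langle v,\nabla\psi(y)\rangle=1+Y_t\langle B_t,\theta(y)\rangle,\qquad\text{where }\theta(y)=\Gamma\nabla\psi(y).$$
By (3), $\theta(y)\in\Theta$. Substituting $\theta(y)$ in (5) and averaging over $z\sim p(y)$ gives
$$\mathbb E_{t-1}\big[(1+Y_t\langle B_t,\theta(y)\rangle)\langle p(y),q\rangle\big]\ge\langle a_t-x(y),\theta(y)\rangle .$$
By (4) and $\int\nabla\kappa=0$, the right side integrates against $\kappa$ to $\operatorname{tr}(\Gamma H)$. Moreover, $\mathbb E_{t-1}v=0$ and $\mathbb E_{t-1}vv^\top=\Gamma\Sigma_t\Gamma\preceq\Gamma$. Lemma 9 now yields
$$\mathbb E_{t-1}\bar f_k(-r_t)\ge\bar f_k(g)+\tfrac12\operatorname{tr}(\Gamma H)-CDb^3/\sigma^2 .\tag{6}$$

Next let $j=\lfloor k/m\rfloor$, and let $H_j$ be the matrix (4) for $u_j$. The design $(\Sigma_t+\delta I)/(1+\delta)$ is feasible at every point in the infimum defining $u_{j+1}$. Therefore
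$$\begin{aligned}\bar u_{j+1}(g)&\le\mathbb E\,\bar u_j(g+\sqrt m\,P\Gamma^{1/2}G)\\&\le\bar u_j(g)+\frac m2\operatorname{tr}(\Gamma H_j)+\frac{CD(md/\delta)^{3/2}}{\sigma^2}.\end{aligned}$$
Since $|f_k-u_j|\le D\sqrt{md}$, placing both derivatives on $\kappa$ gives $\|H-H_j\|\le2D\sqrt{md}/\sigma^2$. Also $\operatorname{tr}\Gamma\le d/\delta$ and $f_{k+1}-f_k=(u_{j+1}-u_j)/m$. Hence
$$\bar f_{k+1}(g)\le\bar f_k(g)+\tfrac12\operatorname{tr}(\Gamma H)+CD\sqrt m\,b^3/\sigma^2 .\tag{7}$$

*Summation.* Combining (6) and (7) and summing over $t$,
$$\bar f_0(0)\ge\bar f_T(-r_0)-CDT\sqrt m\,b^3/\sigma^2 .$$
By (3), the left side is at most $D(d+1)\sigma$. By Jensen's inequality, admissibility, and Lemma 2,
$$\bar f_T(-r_0)\ge u_n(0)-R=\sqrt{T/(1+\delta)}\;\omega_n(\mathcal X,\mathcal Z_0)-R .$$
Substituting $\sigma$ proves the claim with $\omega_n(\mathcal X,\mathcal Z_0)$ in place of $\omega_n$, with constants independent of $\mathcal Z_0$.

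Finally, fix $c$ in the relative interior of $\mathcal K$. For every $\varepsilon>0$ there is a finite $\mathcal Z_0\subset\mathcal Z$ whose convex hull contains $\varepsilon c+(1-\varepsilon)\mathcal K$. For this set $\omega_n(\mathcal X,\mathcal Z_0)\ge(1-\varepsilon)\omega_n$. Letting $\varepsilon\to0$ completes the proof. ∎

### 5.2. Proof of Theorem 4

We use one lemma for each direction. Both are proved in Appendix B. The first holds in any coordinates, and $\nabla^2f$ denotes the almost everywhere defined Hessian.

**Lemma 10** *Let $f:\mathbb R^d\to\mathbb R$ be convex with all subgradients in $\mathcal K$. For $U\sim N(0,I)$ and every $\eta>0$,*
$$\omega\ge\eta\ \mathbb E\min_{\Sigma\in\mathcal S}\operatorname{tr}\big(\nabla^2f(U)(I+\eta^2\Sigma)^{-1}\big).$$

**Lemma 11** *Suppose that for every $t\ge1$, the set $\mathcal K$ can be covered by at most $\exp(dt^{-3/2})$ balls of radius $t$. For each integer $j\ge0$ there is a smooth $\Phi_j\ge h$ with bounded third derivatives and $\Phi_j(0)\le C\sqrt d\,2^j$. Moreover, for every $L$ there is a subspace $E_j(L)$, measurable in $L$ and of dimension at most $Cd\,2^{-6j}$, such that*
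$$\operatorname{tr}\big(\Pi\nabla^2\Phi_j(L)\big)\le C\sqrt d\,2^j$$
*for every orthogonal projector $\Pi$ whose range is orthogonal to $E_j(L)$.*

**Proof of part 1** After a volume-preserving change of coordinates, $\mathcal X\subset\mathbb B$, so every design has trace at most one. Let $\gamma$ be the standard Gaussian density. By Brenier (1991) and McCann (1997), there is a convex $f$ whose gradient transports $\gamma$ to the uniform distribution on $\mathcal K$, and $\det\nabla^2f=|\mathcal K|\gamma$ almost everywhere.

Two applications of the arithmetic–geometric mean inequality give
$$\operatorname{tr}\big(\nabla^2f\,(I+d\Sigma)^{-1}\big)\ge\frac{d\,(\det\nabla^2f)^{1/d}}{\det(I+d\Sigma)^{1/d}}\ge\frac d2\,(|\mathcal K|\gamma)^{1/d}.$$
By Jensen's inequality, $\mathbb E\gamma(U)^{1/d}\ge(2\pi e)^{-1/2}$. Lemma 10 with $\eta=\sqrt d$ gives $\omega\ge V/(2\sqrt{2\pi e})\ge V/9$. ∎

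**Proof of part 2** We may replace $\mathcal K$ by $\mathcal K-\mathcal K$. This does not decrease $\omega$, and it multiplies the volume by at most $4^d$ (Rogers and Shephard, 1957).

We use the existence of regular $M$-ellipsoids (Pisier, 1989, Chapter 7) in the following form. For every centrally symmetric convex body $\mathcal K$ there are a linear map $A$ of determinant one and $\rho\le C\sqrt d\,|\mathcal K|^{1/d}$ such that, for all $t\ge1$, the body $A\mathcal K$ is covered by at most $\exp(dt^{-3/2})$ balls of radius $t\rho$.

Take $\mathcal E=A^{-1}\mathbb B$. After changing coordinates and rescaling $\mathcal K$, it suffices to prove $\omega(\mathbb B,\mathcal K)\le Cd$ under the hypothesis of Lemma 11. The designs for $\mathbb B$ are all positive semidefinite matrices of trace at most one.

The rule we construct slows the noise down in a few dangerous directions, in the spirit of the constrained random walk of Lovett and Meka (2015). Choose $J$ so large that $E_J(L)=\{0\}$ for all $L$. The rule maintains vectors $L_0,\dots,L_J$, initially zero. At each stage define
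$$W_{-1}=\mathbb R^d,\qquad W_j=E_j(L_j)+\dots+E_J(L_J),$$
and let $\Pi_j$ project onto $W_{j-1}\cap W_j^\perp$. These projectors are mutually orthogonal and sum to $I$. Their ranks are at most $C_1d\,2^{-6j}$ for an absolute constant $C_1$. Use the design
$$\Sigma=\sum_{j=0}^Js_j\Pi_j,\qquad s_j=\frac{2^{4j}}{2C_1d},$$
whose trace is at most one. When the Gaussian vector $G$ of the stage is drawn, add $\Pi_jG/\sqrt n$ to each $L_j$.

After $n$ stages, the vector in (1) equals $\sum_js_j^{-1/2}L_j$. Taylor's formula and Lemma 11 give $\mathbb E\Phi_j(L_j)\le C\sqrt d\,2^j+o(1)$ as $n\to\infty$. Since $h$ is sublinear and $h\le\Phi_j$,
$$\omega\le\sum_{j=0}^Js_j^{-1/2}\,C\sqrt d\,2^j\le Cd\sum_{j\ge0}2^{-j}\le Cd.\qquad∎$$

**Proof of part 3** For $A\succ0$, let $\omega(A)$ be the width for the exploration set $\{x:x^\top Ax\le1\}$. Its designs are the positive semidefinite matrices with $\operatorname{tr}(A\Sigma)\le1$. The matrices
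$$\begin{pmatrix}A_1&A_1\#A_2\\A_1\#A_2&A_2\end{pmatrix},\qquad\begin{pmatrix}\Sigma_1&-\Sigma_1\#\Sigma_2\\-\Sigma_1\#\Sigma_2&\Sigma_2\end{pmatrix}$$
are positive semidefinite, so the trace of their product is nonnegative. Thus, if $\Sigma_i$ is a design for $A_i$, then $\Sigma_1\#\Sigma_2$ is a design for $A_1\#A_2$.

Let $u_j^A=\mathcal T_1^jh$ for this exploration set. The coupling in Lemma 1 gives, by induction on $j$,
$$u_j^{A_1\#A_2}\Big(\frac{L_1+L_2}2\Big)\le\frac{u_j^{A_1}(L_1)+u_j^{A_2}(L_2)}2 .$$
Since $\omega_n\to\omega$, we obtain $\omega(A_1\#A_2)\le(\omega(A_1)+\omega(A_2))/2$. Also $A\preceq cA'$ implies $\omega(A)\le\sqrt c\,\omega(A')$, so $\omega(A)$ is continuous.

The positive definite matrices of determinant one form a complete, simply connected space of nonpositive curvature, with midpoint operation $\#$. Within it, $\{A:\omega(A)\le CV\}$ is closed and geodesically convex, and it is nonempty by part 2. It is invariant under $A\mapsto OAO^\top$ for every orthogonal symmetry $O$ of $\mathcal K$.

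By Cartan's fixed point theorem, a compact group of isometries preserving such a set fixes one of its points (Bridson and Haefliger, 1999, Corollary II.2.8). The eigenspaces of this fixed matrix are invariant subspaces, so the matrix is $I$. ∎

### 5.3. Proof of Theorem 5

Only the lower bound needs proof. We first choose coordinates, and then construct a function for Lemma 10 whose Hessian is nearly constant.

*Coordinates.* Minimize
$$\ln\mathbb Eh(\Sigma^{-1/2}G)-\frac1{2d}\ln\det\Sigma$$
over $\mathcal S_+$. The objective diverges at singular designs, so a minimizer exists. Choose coordinates in which it is $I$. Put
$$F(v)=\mathbb Eh(v+G),\qquad w=F(0)\ge\omega_1,\qquad H=\nabla^2F(0).$$
Gaussian integration by parts gives $\nabla^2F(v)=\mathbb E[\nabla h(v+G)G^\top]$. Therefore $\operatorname{tr}\nabla^2F(v)\le w$, with equality at $v=0$. Optimality in the direction $xx^\top-I$ gives
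$$\frac{w-x^\top Hx}{2w}-\frac{|x|^2-d}{2d}\ge0\qquad\text{for all }x\in\mathcal X.$$
Hence $\operatorname{tr}(H\Sigma)\le2\operatorname{tr}H$ for every design.

*The function.* Let $k=\lceil64\ln(d+1)\rceil$, let $U_1,\dots,U_k$ be independent standard Gaussian vectors, and put $S=k^{-1/2}\sum_iU_i$. Define
$$f(u)=\sqrt k\ \mathbb E[F(S)\mid U_1=u].$$
This function is convex and has gradient in $\mathcal K$. Its Hessian $M=\nabla^2f(U_1)$ satisfies
$$M=k^{-1/2}\,\mathbb E[\nabla^2F(S)\mid U_1],\qquad \bar M:=\mathbb EM=H/\sqrt{2k}.$$

We bound $M-\bar M$ in trace norm by the entropy argument used for quantum random access codes (Nayak, 1999). The block diagonal matrix
$$\varrho=w^{-1}\operatorname{diag}\big(\nabla^2F(S),\ w-\operatorname{tr}\nabla^2F(S)\big)$$
is positive semidefinite, has trace one, and has size $d+1$. Let $\varrho_i=\mathbb E[\varrho\mid U_1,\dots,U_i]$. The quantum Pinsker inequality, $\|\varrho-\varrho'\|_1^2\le2\operatorname{tr}\varrho(\ln\varrho-\ln\varrho')$, and the martingale property give
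$$\sum_{i=1}^k\mathbb E\|\varrho_i-\varrho_{i-1}\|_1^2\le2\big(\mathbb E\operatorname{tr}\varrho_k\ln\varrho_k-\operatorname{tr}\varrho_0\ln\varrho_0\big)\le2\ln(d+1).$$
Some $i$ therefore has $\mathbb E\|\varrho_i-\varrho_{i-1}\|_1\le1/\sqrt{32}$. By independence,
$$\mathbb E[\varrho_i-\varrho_{i-1}\mid U_i]=\mathbb E[\varrho\mid U_i]-\mathbb E\varrho .$$
Jensen's inequality and the symmetry of $S$ in the $U_i$ now give
$$\mathbb E\|M-\bar M\|_1\le w/\sqrt{32k}=\tfrac14\operatorname{tr}\bar M .$$

*Conclusion.* Since $I-\eta^2\Sigma\preceq(I+\eta^2\Sigma)^{-1}\preceq I$, every design satisfies
$$\operatorname{tr}\big(M(I+\eta^2\Sigma)^{-1}\big)\ge(1-2\eta^2)\operatorname{tr}\bar M-\|M-\bar M\|_1 .$$
Lemma 10 with $\eta^2=1/8$ gives $\omega\ge w/(8\sqrt k)$. The theorem follows from $k\le66\ln(d+1)$. ∎

## 6. Discussion

Against adaptive adversaries, the decoupled game reduces asymptotically to a control problem for the explorer alone: keep the support function of the accumulated estimation noise small. In suitable ellipsoids this control replaces mean width by volume. In general it gains at most a factor of order $\sqrt{\ln d}$ over a fixed design.

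Three questions remain open here. The recursion (5) lets the adversary react to past observations, so it does not determine the oblivious value. In ordinary bandits the exploration distribution must also have the mean required for exploitation, and we do not know the corresponding exact formula. Finally, it would be useful to approximate $\omega$ and Algorithm 1 efficiently, and to reduce the horizon needed in Theorem 3.

## Appendix A. Proofs of Auxiliary Lemmas

**Proof of Lemma 1** Choose an invertible $Q$ such that both $\Lambda_i=Q^\top\Sigma_iQ$ are diagonal, and put $\xi_i=Q\Lambda_i^{-1/2}G$. The geometric mean commutes with congruences, so the matrix inequalities reduce to
$$\frac{a^{-1/2}+b^{-1/2}}2\ge(ab)^{-1/4}\ge\Big(\frac{a+b}2\Big)^{-1/2}\qquad(a,b>0).$$
Since $\mathcal S_+$ is convex, for $\Sigma_1,\Sigma_2\in\mathcal S_+$ we obtain
$$\begin{aligned}\mathcal T_su\Big(\frac{g_1+g_2}2\Big)&\le\mathbb E\,u\Big(\frac{g_1+g_2}2+\sqrt s\,P\frac{\xi_1+\xi_2}2\Big)\\&\le\frac12\sum_{i=1}^2\mathbb E\,u(g_i+\sqrt s\,P\xi_i).\end{aligned}$$
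Taking infima proves midpoint convexity. The function $\mathcal T_su$ is finite because it is at least $u$, and it inherits the Lipschitz constant of $u$. It is therefore convex. ∎

**Proof of Lemma 2** The first identity follows by backward induction and homogeneity of $h$. Nearly optimal rules can be taken to have finitely many values, by restricting each infimum to increasing finite subsets of a countable dense subset of $\mathcal S_+$. Repeating each stage of a rule $k$ times gives $\omega_{nk}\le\omega_n$.

In standard coordinates every design satisfies $\Sigma\preceq dI$. Thus $\mathcal T_su\ge\mathbb E\,u(\cdot+\sqrt{s/d}\,G)$ for convex $u$, and $\omega_n\ge\mathbb Eh(G)/\sqrt d$. Two points of $\mathcal Z$ at distance $D$ give $\mathbb Eh(G)\ge D/\sqrt{2\pi}$. ∎

**Proof of Lemma 9** For $v=0$ this is the subgradient inequality. Otherwise put $a=|v|$ and $\kappa_v=\kappa-\langle v,\nabla\kappa\rangle$, which is a positive probability density.

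We transport $\kappa_v$ to $\kappa$ along lines parallel to $v$. Parametrize such a line by arc length $s$, and let primes denote derivatives along it. Define $\tau(s)>0$ by
$$\int_{s-\tau(s)}^s\kappa=a\,\kappa(s).$$
Since $\kappa(s-r)\ge e^{-r/\sigma}\kappa(s)$ and $a\le\sigma/4$, a solution exists and $\tau\le2a$. By construction,
$$\int_{-\infty}^{s-\tau(s)}\kappa=\int_{-\infty}^s\kappa_v,$$
so $s\mapsto s-\tau(s)$ is the required transport.

By (3), $\kappa(s-r)/\kappa(s)=1-r\psi'(s)+O(r^2/\sigma^2)$ for $0\le r\le2a$. Hence
$$\tau=a+\tfrac12a^2\psi'+O(a^3/\sigma^2),\qquad \tau\kappa_v=\big(a-\tfrac12a^2\psi'+O(a^3/\sigma^2)\big)\kappa .\tag{8}$$

Let $N'$ have density $\kappa_v$, so that $N=N'-\tau(N')v/a$ has density $\kappa$. The subgradient inequality at $g+PN'$ gives
$$f(g+q+PN)\ge f(g+PN')+\langle p(N'),q\rangle-\tau(N')\langle x(N'),v/a\rangle .$$
By (4) and (8),
$$\mathbb E\big[\tau(N')\langle x(N'),v/a\rangle\big]=\langle\mathbb Ex(N),v\rangle+\tfrac12v^\top Hv+O(Da^3/\sigma^2).$$
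Taking expectations completes the proof. ∎

## Appendix B. Bounds on the Adaptive Width

**Proof of Lemma 10** Fix an $n$-stage rule and put $\epsilon=\eta/\sqrt n$. We realize the $G_j$ as the innovations of a Kalman filter for $U$, in the spirit of stochastic localization (Eldan, 2013).

At stage $j$, observe $y_j=\epsilon\Sigma_j^{1/2}U+\xi_j$ with fresh standard Gaussian noise $\xi_j$. The posterior of $U$ after this stage is $N(\hat U_j,S_j)$, where $S_j^{-1}=I+\epsilon^2\sum_{i\le j}\Sigma_i$. The vectors
$$G_j=(I+\epsilon^2\Sigma_j^{1/2}S_{j-1}\Sigma_j^{1/2})^{-1/2}\big(y_j-\epsilon\Sigma_j^{1/2}\hat U_{j-1}\big)$$
are independent and standard Gaussian, and we feed them to the rule.

Given $U$ and the past, $\Sigma_j^{-1/2}G_j$ has mean $\epsilon Q_jS_{j-1}^{-1}(U-\hat U_{j-1})$, where
$$Q_j=S_{j-1}^{1/2}\big(I+\epsilon^2S_{j-1}^{1/2}\Sigma_jS_{j-1}^{1/2}\big)^{-1/2}S_{j-1}^{1/2}\succeq S_j\succeq S_n .$$
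Here we used $(I+BB^\top)^{-1/2}B=B(I+B^\top B)^{-1/2}$ with $B=\epsilon\Sigma_j^{1/2}S_{j-1}^{1/2}$.

Integrate by parts under the Gaussian posterior before stage $j$. The singular part of the distributional Hessian of $f$ is positive semidefinite, so
$$\mathbb E\langle\nabla f(U),\Sigma_j^{-1/2}G_j\rangle\ge\epsilon\,\mathbb E\operatorname{tr}\big(\nabla^2f(U)Q_j\big)\ge\epsilon\,\mathbb E\operatorname{tr}\big(\nabla^2f(U)S_n\big).$$
Since $\nabla f(U)\in\mathcal K$, the value of the rule is at least $\eta\,\mathbb E\operatorname{tr}(\nabla^2f(U)S_n)$. Finally, $S_n=(I+\eta^2\bar\Sigma)^{-1}$, where $\bar\Sigma=\frac1n\sum_j\Sigma_j\in\mathcal S$. ∎

**Proof of Lemma 11** Put $t=2^{4j}$ and $\beta=2^{7j}/\sqrt d$. We use the penalized width familiar from convex least squares (Chatterjee, 2014):
$$w_j=\sup_{x\in\mathcal K}\mathbb E\max_{z\in\mathcal K}\Big\{\langle z-x,G\rangle-\frac{|z-x|^2}{2\beta}\Big\}.$$

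*Bounding $w_j$.* Fix $x\in\mathcal K$ and let $S=\max\{\langle z-x,G\rangle:z\in\mathcal K,\ |z-x|\le t\}$. Dudley's entropy bound, truncated at scale one, gives
$$\mathbb ES\le C\sqrt d\,\Big(1+\int_1^ts^{-3/4}ds\Big)\le C\sqrt d\,2^j .$$
Since $S\ge\langle z-x,G\rangle_+$ for every feasible $z$, the Lipschitz constant of $S$ as a function of $G$ is at most $\sqrt{2\pi}\,\mathbb ES$. The Gaussian Poincaré inequality then gives $\mathbb ES^2\le Cd\,4^j$. By convexity, $\langle z-x,G\rangle\le S\max(1,|z-x|/t)$ for all $z\in\mathcal K$. Therefore
$$w_j\le\sup_{x\in\mathcal K}\mathbb E\Big[S+\frac{\beta S^2}{2t^2}\Big]\le C\sqrt d\,2^j .$$

*The potential.* Let $\pi$ be the Euclidean projection onto $\mathcal K$, and define
$$Q(y)=\mathbb E\max_{z\in\mathcal K}\Big\{\langle z,y+G\rangle-\frac{|z|^2}{2\beta}\Big\},\qquad\Phi_j(L)=\max_y\Big\{Q(y)-\frac\beta2|y-L|^2\Big\}.$$
All derivatives of $Q$ of positive order are bounded, and $\nabla Q(y)=\mathbb E\,\pi(\beta(y+G))$. Write $\nabla^2Q=\beta M$.

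For a unit vector $e$, the function $s\mapsto\langle e,\pi(\beta(y+se))\rangle/\beta$ is nondecreasing and 1-Lipschitz, with total increase at most $\operatorname{diam}(\mathcal K)/\beta$. Averaging its derivative against a Gaussian shows that $0\preceq M\preceq(1-c)I$ for some $c>0$ independent of $y$.

The maximizer $y$ in the definition of $\Phi_j(L)$ is therefore unique, and it solves $\beta(y-L)=\nabla Q(y)\in\mathcal K$. Implicit differentiation shows that $\Phi_j$ has bounded third derivatives and that
$$\nabla^2\Phi_j(L)=\beta M(I-M)^{-1}.$$
Substituting $y=L+x/\beta$ gives
$$\Phi_j(L)=\max_{x\in\mathcal K}\mathbb E\max_{z\in\mathcal K}\Big\{\langle z,L+G\rangle-\frac{|z-x|^2}{2\beta}\Big\}.$$
Hence $\Phi_j(0)=w_j$, and taking $z=x$ shows that $\Phi_j\ge h$.

*The subspace.* Let $\zeta=\pi(\beta(y+G))$ and $x=\mathbb E\zeta$. Strong concavity of the objective defining $Q$ gives
$$\langle\zeta-x,y+G\rangle-\frac{|\zeta|^2-|x|^2}{2\beta}\ge\frac{|\zeta-x|^2}{2\beta}.$$
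Taking expectations, $\mathbb E\langle\zeta-x,G\rangle\ge\mathbb E|\zeta-x|^2/\beta$. Gaussian integration by parts now yields
$$\beta\operatorname{tr}M=\mathbb E\langle\zeta-x,G\rangle\le2\,\mathbb E\Big[\langle\zeta-x,G\rangle-\frac{|\zeta-x|^2}{2\beta}\Big]\le2w_j .$$
Let $E_j(L)$ be spanned by the eigenvectors of $M$ with eigenvalue above $1/2$. Its dimension is at most $4w_j/\beta\le Cd\,2^{-6j}$. On its orthogonal complement $\nabla^2\Phi_j\preceq2\beta M$, so $\operatorname{tr}(\Pi\nabla^2\Phi_j)\le4w_j$. ∎

## Appendix C. Proof of Corollary 6

We start with Follow the Leader and switch at most once, as Banerjee et al. (2024) do under full information. In standard coordinates, explore with design $I$ and put $\hat\theta_t=Y_tB_t$. Let $A_t$ minimize $\langle z,\sum_{s<t}\hat\theta_s\rangle$ over $\mathcal Z$. Once the leader has changed $k=\lceil T^{1/4}\rceil$ times, start the algorithm of Theorem 3 for horizon $T$ and run it for the remaining rounds.

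By the be-the-leader inequality, the estimated regret before the switch is at most
$$\sum_t\langle A_t-A_{t+1},\hat\theta_t\rangle\le kD\sqrt d,$$
where $A_{t+1}$ denotes the leader after round $t$. Optional stopping gives the same bound for the expected true regret against any fixed action. The remaining rounds contribute at most $(1+o(1))\,\omega\sqrt T$, because a shorter game can be padded with zero losses. This proves the first claim.

Under the gap condition, a leader other than $z^*$ after $t$ rounds implies
$$\Big|\sum_{s\le t}(\hat\theta_s-\theta_s)\Big|\ge t\Delta/D .$$
By Azuma's inequality in each coordinate, this has probability at most $2de^{-ct}$ for some $c=c(d,D,\Delta)>0$. Every round costs at most $D$, so the expected regret before the switch is bounded independently of $T$.

A switch requires an incorrect leader after at least $k-1$ rounds. Its expected cost is therefore at most $DT\sum_{t\ge k-1}2de^{-ct}$, which is also bounded independently of $T$. ∎
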